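\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=6.2in,textheight=9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Uniqueness theorems for spatially varying tracer kinetics in a coupled diffusion system from one boundary measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic fluorescence diffuse optical tomography, one boundary measurement cannot determine an arbitrary time-dependent fluorophore. We prove uniqueness results for fluorophores that obey a linear compartment model with a known input and unknown, spatially varying coefficients. The medium, in dimension $d\ge2$, is smooth and known. The emission is recorded for a finite time on an open part $\Gamma$ of the boundary.

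For one compartment with bounded measurable coefficients, the data determine the uptake map, and the washout map wherever the uptake is nonzero. This holds for every nonzero, nonnegative, smooth and time-analytic excitation applied within $\Gamma$, if the input is piecewise analytic with $2d+1$ switching times chosen outside a null set. For constant light turned on early enough, two switching times suffice. For any given number of compartments, the impulse response is determined for generic excitations and sufficiently many switching times. Under steady light no switching is needed: one flux determines both $p$ and $k$ in the source $p(x)e^{-k(x)t}$. Here $p$ is bounded and uniformly positive, and $k$ is a Morse function below the first eigenvalue whose local minima all lie in $\Gamma$. The last result fails for general bounded $k$.
\end{abstract}

\section{Introduction.}
\subsection{Background and mathematical model.}
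Fluorescence diffuse optical tomography (FDOT) images a tracer inside tissue from light recorded at the surface. In dynamic FDOT the tracer is infused during the recording. The quantities of diagnostic interest are then the local rates at which the tissue takes it up and releases it \cite{AY,MWB}. We ask whether one recording determines these rates.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected domain with smooth boundary and outward normal $n$. Put
\[
\A v=-\nabla\cdot(\kappa\nabla v)+\mu_av,\qquad \B v=(\partial_nv+\beta v)|_{\partial\Omega},
\]
where $\kappa>0$ and $\mu_a\ge0$ are known functions in $C^\infty(\Ob)$, and $\beta>0$ is a known constant. We use the model of Sun, Zhang and Zhang \cite{SZZ}, with the speed of light scaled to one. The excitation field $u_e$ and the emission field $u_m$ solve
\begin{align}
(\partial_t+\A)u_e&=0, & \B u_e&=g, & u_e(\cdot,0)&=0,\label{ue}\\
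(\partial_t+\A)u_m&=\mu_f(x,t)u_e, & \B u_m&=0, & u_m(\cdot,0)&=0\label{um}
\end{align}
in $\Omega\times(0,T)$, with $T<\infty$. For one known excitation $g$ and a nonempty open set $\Gamma\subset\partial\Omega$, the data are
\begin{equation}\label{data}
\partial_nu_m|_{\Gamma\times(0,T)}=-\beta u_m|_{\Gamma\times(0,T)}.
\end{equation}

Some restriction on the fluorophore $\mu_f$ is necessary. If $u_e>0$ and $w\in C_c^\infty(\Omega\times(0,T))$, then $\mu_f$ and $\mu_f+u_e^{-1}(\partial_t+\A)w$ give the same data. In \cite{SZZ}, uniqueness is obtained by assuming that the product $\mu_fu_e$ is piecewise constant in time on a given mesh.

We assume instead that the tracer follows a compartment model. Its concentrations $C(x,t)\in\R^N$ in $N$ compartments satisfy
\[
\partial_tC+R(x)C=b(x)I(t),\qquad C(\cdot,0)=0,\qquad \mu_f=\gamma(x)\cdot C,
\]
where the input $I$ is known. Equivalently,
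\begin{equation}\label{kin}
\mu_f(x,t)=(I*F)(x,t)=\int_0^tI(s)F(x,t-s)\,ds,\qquad F(x,t)=\gamma(x)\cdot e^{-tR(x)}b(x).
\end{equation}
Let $\mathcal F_N$ be the class of all such impulse responses $F$, where the matrix $R$ and the vectors $b,\gamma$ have real entries in $L^\infty(\Omega)$. The case $N=1$ is the Kety--Tofts model \cite{Tofts},
\[
F(x,t)=a(x)e^{-k(x)t},
\]
with uptake map $a$ and washout map $k$. The inverse problem is
\begin{equation}\label{IP}
\text{to recover $F\in\mathcal F_N$ from the single measurement \eqref{data}.}
\end{equation}
The problem is nonlinear in the rates. It asks for several functions of $d$ variables from one function of $d$ variables.

\subsection{Literature and outline.}
Uniqueness results for dynamic heat sources mostly concern separated or piecewise constant time dependence. Rundell and Zhang \cite{RZ} treat sources $p(x)q(t)$. Lin, Zhang and Zhang \cite{LZZ} treat step functions in time with an unknown mesh and $T=\infty$. The papers \cite{SZZ,BDZ} treat a given mesh and finite time. General sources can be recovered in some fractional equations \cite{Janno}, but the example above excludes this for \eqref{um}. The Bukhgeim--Klibanov method \cite{BK} recovers one spatial function from one measurement. Its parabolic version with data only at the initial time is studied by Imanuvilov and Yamamoto \cite{IY}.

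Kinetic maps are reconstructed numerically, from many sources, in \cite{AY,MWB}. The closest uniqueness theorem known to us is due to Sun \cite{Sun}, who recovers spatially varying fluorescence lifetimes in three dimensions. There a sum of exponentials is convolved with $u_e$, and the whole boundary is observed. A specially designed illumination encodes infinitely many spatial patterns, which makes complex geometrical optics solutions available. That model differs from \eqref{kin}, and it allows different optical coefficients in the two equations. We know of no earlier uniqueness theorem for \eqref{IP}.

We prove three such theorems. None of them imposes a geometric condition on the medium.
\begin{itemize}
\item Theorem \ref{T1} gives uniqueness in $\mathcal F_1$ for every nonzero, nonnegative, smooth and time-analytic $g$ that vanishes outside $\Gamma$. The input is piecewise analytic, and almost every choice of $2d+1$ switching times works. For constant light turned on early enough, the start and the stop of an infusion suffice.
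\item Theorem \ref{T2} gives uniqueness in $\mathcal F_N$ for every $N$. It requires a generic excitation and an explicit number of switching times, depending on $N$ and $d$.
\item Theorem \ref{T3} treats steady light and an arbitrary nonzero input. It shows that one flux determines both functions in the heat source $p(x)e^{-k(x)t}$. The amplitude must be bounded and uniformly positive. The rate must be a Morse function below the first eigenvalue, with all local minima in $\Gamma$. The same holds for the class with all local maxima in $\Gamma$.
\end{itemize}

The first two theorems use the coupling of \eqref{ue} and \eqref{um}. Each switch of the input probes the same kinetics under a different light field. The third theorem uses a different mechanism. We decompose the emission by decay rate and obtain an inverse potential problem, in the sense of \cite{Isakov}, for each level set of $k$. These problems are linked by a Volterra equation.

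Section \ref{S2} collects the tools. Section \ref{S3} proves Theorems \ref{T1} and \ref{T2}. Section \ref{S4} proves Theorem \ref{T3} and gives a counterexample for general bounded rates.

\section{Preliminaries.}\label{S2}
\subsection{The operator $\A$, the excitation and the input.}
Let $A$ be the realization of $\A$ with domain $D(A)=\{v\in H^2(\Omega):\B v=0\}$. It is self-adjoint, with eigenvalues $0<\lambda_1<\lambda_2\le\cdots$. Its normalized first eigenfunction $e_1$ is positive on $\Ob$. A function in $D(A)$ that vanishes on $\Gamma$ has zero Cauchy data there. We write $\|\cdot\|$ for the $L^2$ norm, and we extend $\kappa>0$ and $\mu_a$ smoothly to $\R^d$.

Suppose that $S$ is analytic near $[0,T]$ with values in $L^2(\Omega)$, and that $u'+Au=S$. Then
\begin{equation}\label{duh}
u(t)=e^{-tA}u(0)+t\int_0^1e^{-(1-\theta)tA}S(\theta t)\,d\theta,\qquad u=A^{-1}(S-u').
\end{equation}
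Hence $u$ is analytic on $(0,T]$ with values in $D(A)$.

The following assumption is used throughout Section \ref{S3}.

\begin{assumption}\label{ass}\hfill
\begin{itemize}
\item[(a)] The excitation satisfies $g\ge0$ and $g\not\equiv0$. It is holomorphic in $t$ near $[0,T]$, with values in $C^\infty(\partial\Omega)$.
\item[(b)] There are switching times $0<t_1<\dots<t_J<T$ such that
\[
I(t)=\sum_{j=1}^JI_j(t-t_j)\mathbf 1_{t>t_j},
\]
where each $I_j$ is real analytic near $[0,T]$ and $I_j\not\equiv0$.
\end{itemize}
\end{assumption}

Part (a) allows constant light, sinusoidal modulation and Gaussian pulses. Part (b) with $J=2$ includes $I=\mathbf 1_{(t_1,t_2)}$ and its convolution with a nonzero sum of exponentials.

Let $G(t)$ solve $\A G=0$, $\B G=g(t)$. Apply \eqref{duh} to $u_e-G$, and then iterate the identity $u_e=G-A^{-1}\partial_tu_e$. This shows that $u_e$ is analytic on $(0,T]$ with values in $C^r(\Ob)$, for every $r$. The strong maximum principle and Hopf's lemma give $u_e>0$ on $\Ob\times(0,T]$.

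\subsection{Analyticity at the initial time.}
For every $\theta>0$ we have the observability inequality
\begin{equation}\label{obs}
\|e^{-\theta A}v\|\le C_\theta\|e^{-tA}v\|_{L^2(\Gamma\times(0,\theta))},\qquad v\in L^2(\Omega).
\end{equation}
It is dual to null controllability from $\Gamma$. The latter follows from interior null controllability with Robin conditions \cite{FI,FGGP}, by enlarging $\Omega$ across $\Gamma$.

\begin{lemma}\label{Lan}
Let $S$ be analytic near $t=0$ with values in $L^2(\Omega)$. Suppose that $u'+Au=S$ on $(0,\epsilon)$, that $u(0)=0$, and that $u=0$ on $\Gamma\times(0,\epsilon)$. Then $u$ extends analytically, with values in $D(A)$, to a neighborhood of $t=0$.
\end{lemma}
\begin{proof}
Let $\tilde u$ solve the same equation with zero data at a small negative time. By \eqref{duh}, there is $\rho\in(0,\epsilon)$ such that $\|\tilde u^{(m)}(t)\|_{D(A)}\le Cm!\rho^{-m}$ for $0\le t\le\rho$ and all $m$. Put $v=\tilde u(0)$. Then $e^{-tA}v=\tilde u-u$, so $(-A)^me^{-tA}v=\tilde u^{(m)}$ on $\Gamma\times(0,\rho)$.

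Apply \eqref{obs} to $A^me^{-\theta A}v$, with $\theta=\rho/4$. We obtain
\[
\|A^me^{-2\theta A}v\|\le Cm!\rho^{-m}.
\]
Summing the exponential series gives $e^{-2\theta A}v\in D(e^{3\theta A})$, that is, $v\in D(e^{\theta A})$. Therefore $u=\tilde u-e^{-tA}v$ is analytic near zero.
\end{proof}

\subsection{Exterior normals and Carleman estimates.}
Let $K\subset\R^d$ be closed. A unit vector $\nu$ is an \emph{exterior normal} of $K$ at $x_0\in K$ if some open ball $B(x_0+\rho\nu,\rho)$ misses $K$. We use two facts about an open set $O$.
\begin{itemize}
\item[(N1)] If $O$ is connected and $\emptyset\ne K\cap O\ne O$, then $K$ has an exterior normal at a point of $O$. Indeed, take a point of $O\setminus K$ close to $\partial K\cap O$, and a nearest point of $K$.
\item[(N2)] If a smooth vector field is orthogonal to all exterior normals of $K$ at points of $O$, then its local flow in $O$ preserves $K\cap O$. This is Bony's theorem \cite{Bony}.
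\end{itemize}

\begin{lemma}\label{Lcar}
Let $\nu$ be an exterior normal of $K$ at $x_0$. There is a smooth function $\varphi$ such that $\varphi(x_0)=0$ and $\varphi<0$ on $K\setminus\{x_0\}$, with the following properties. Write $\|v\|_\tau=\|e^{\tau\varphi}v\|$. For large $\tau$ and $v\in H^2$ supported in a small ball about $x_0$,
\begin{equation}\label{car}
\sum_{|\alpha|\le2}\tau^{3/2-|\alpha|}\|\partial^\alpha v\|_\tau\le C\|\A v\|_\tau .
\end{equation}
If $X$ is a smooth real vector field with $X(x_0)\cdot\nu\ne0$, then, for $v,Xv\in L^2$ supported in a small ball about $x_0$ and large $\tau$,
\begin{equation}\label{car1}
\tau\|v\|_\tau\le C\|Xv\|_\tau .
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi=\nu\cdot(x-x_0)-|x-x_0|^2/\rho$ is at most $-|x-x_0|^2/(2\rho)$ on $K$. Take $\varphi=e^{\lambda\psi}-1$ with $\lambda$ large. Then \eqref{car} is the classical elliptic Carleman estimate \cite[Chapter VIII]{Hor}. Since $X\varphi\ne0$ near $x_0$, estimate \eqref{car1} follows from
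\[
2\int e^{2\tau\varphi}vXv\,dx=-\int(2\tau X\varphi+\nabla\cdot X)e^{2\tau\varphi}v^2\,dx
\]
and Friedrichs' mollification lemma.
\end{proof}

Estimate \eqref{car} extends to functions with values in a separable Hilbert space $\mathcal H$, by summing over a basis. The usual unique continuation theorem therefore holds in the following form.
\begin{itemize}
\item[(UC)] Let $O\subset\Ob$ be connected, relatively open and meet $\Gamma$. Suppose that $v\in H^2(\Omega;\mathcal H)$ has zero Cauchy data on $\Gamma$ and that $\|\A v(x)\|_{\mathcal H}\le C\|v(x)\|_{\mathcal H}$ a.e.\ in $O$. Then $v=0$ in $O$.
\end{itemize}

\section{The uniqueness for switched inputs.}\label{S3}
\subsection{Reduction to a chain of elliptic equations.}
Let Assumption \ref{ass} hold, and let $F,\tilde F\in\mathcal F_N$ give the same data. Set
\[
f=F-\tilde F,\qquad f_m=\partial_t^mf(\cdot,0),\qquad f^*=\sum_{l=0}^{2N-1}|f_l|.
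\]
Apply the Cayley--Hamilton theorem to the block matrix $\operatorname{diag}(R,\tilde R)$. It shows that $(f_m)$ satisfies a linear recursion of order $2N$ with bounded coefficients. Hence
\begin{equation}\label{CH}
|f_m|\le C^{m+1}f^*\quad\text{a.e.\ in }\Omega.
\end{equation}
Our aim is to prove that $f^*=0$.

Put $U_j=u_e(\cdot,t_j)$ and extend it to a smooth positive function on $\R^d$. Extend each $f_m$ by zero. Define differential operators with distribution coefficients by
\begin{equation}\label{Bm}
B_0=0,\qquad B_{m+1}=f_m-[\A,B_m].
\end{equation}
Then $B_m$ has order at most $m-1$. In particular,
\begin{equation}\label{B12}
B_1=f_0,\qquad B_2=f_1+\nabla\cdot(\kappa\nabla f_0)+2\kappa\nabla f_0\cdot\nabla .
\end{equation}

\begin{lemma}\label{Lchain}
There are $w_{j,m}\in H^2(\Omega)$, for $1\le j\le J$ and $m\ge1$, with zero Cauchy data on $\Gamma$, such that
\begin{equation}\label{chain}
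\|w_{j,m}\|_{H^2}\le C^{m+1}m!,\qquad |w_{j,m+1}+\A w_{j,m}|\le C^{m+1}m!\,f^* .
\end{equation}
Near each point of $\Omega\cup\Gamma$, their extensions by zero belong to $H^2$ and satisfy
\begin{equation}\label{wB}
w_{j,m}=B_mU_j+\sum_{i<m}B_iV_{j,m,i},
\end{equation}
where the functions $V_{j,m,i}$ are smooth.
\end{lemma}
\begin{proof}
The difference of the two emission fields is $\sum_jw_j(t-t_j)\mathbf 1_{t>t_j}$, where
\begin{equation}\label{wj}
w_j'+Aw_j=(I_j*f)(t)\,u_e(t_j+t),\qquad w_j(0)=0.
\end{equation}
The source is analytic near $[0,T-t_j]$, so $w_j$ is analytic on $(0,T-t_j]$. Just after $t_1$, only $w_1$ contributes to the data. Its trace on $\Gamma$ therefore vanishes for small times, and then for all times. By induction the same holds for every $w_j$. Lemma \ref{Lan} shows that $w_j$ is analytic near $t=0$ with values in $D(A)$.

After dividing \eqref{wj} by a constant, we may assume that $I_j=t^{q-1}/(q-1)!+O(t^q)$ for some $q=q_j\ge1$. Put $w_{j,m}=\partial_t^{q+m}w_j(0)$. By \eqref{CH}, the source in \eqref{wj} is bounded by $Cf^*(x)$ on a complex disc about $t=0$. Cauchy's inequalities give \eqref{chain}.

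To prove \eqref{wB}, consider the formal power series
\[
B(t)=\sum_mB_m\frac{t^m}{m!},\qquad U(t)=\sum_m(-\A)^mU_j\frac{t^m}{m!}.
\]
On $\Omega$, the second is the Taylor series of $u_e(t_j+t)$. We have $B'+[\A,B]=f$, $B(0)=0$ and $U'+\A U=0$. Hence $W=(I_j*B)U$ satisfies
\[
W'+\A W=(I_j*f)U,\qquad W(0)=0.
\]
This recursion determines all coefficients of $W$. Because their Cauchy data vanish, the zero extensions of the Taylor coefficients of $w_j$ satisfy the same recursion near $\Omega\cup\Gamma$. Comparing the coefficients of $t^{q+m}$ gives \eqref{wB}.
\end{proof}

Let $K\subset\Ob$ be the closure of the union of the supports of $f^*$ and of all the $w_{j,m}$. Suppose that $K$ has an exterior normal $\nu$ at $x_0\in\Omega\cup\Gamma$. Take $\varphi$ from Lemma \ref{Lcar}. Take any smooth cutoff $\chi\ge0$ that equals one near $x_0$ and has sufficiently small support. Choose $\delta>0$ such that $\varphi\le-\delta$ on $K\cap\supp\nabla\chi$, and put
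\[
E(\tau)=\|\chi f^*\|_\tau+e^{-\delta\tau}.
\]

\begin{lemma}\label{Labs}
In this situation, for each $j,m$ and all large $\tau$,
\begin{equation}\label{west}
\sum_{|\alpha|\le2}\tau^{3/2-|\alpha|}\|\partial^\alpha(\chi w_{j,m})\|_\tau\le C_mE(\tau).
\end{equation}
Moreover, $e^{\delta\tau}E(\tau)$ is unbounded as $\tau\to\infty$.
\end{lemma}
\begin{proof}
Let $y_m=\|\chi w_{j,m}\|_\tau$. The commutator $[\A,\chi]w_{j,m}$ is supported in $K\cap\supp\nabla\chi$. So \eqref{chain} gives, with $C$ independent of $m$,
\begin{equation}\label{step}
\|\A(\chi w_{j,m})\|_\tau\le y_{m+1}+C^{m+1}m!\,E.
\end{equation}
By \eqref{car}, it follows that $y_m\le C\tau^{-3/2}(y_{m+1}+C^{m+1}m!\,E)$.

Fix $m$ and iterate this inequality $L=\lceil\tau\rceil$ times. For large $\tau$ and $i\le L$ we have $(m+i)!\le m!(2\tau)^i$. Also $y_{m+L}\le e^{C\tau}C^{m+L+1}(m+L)!$. Therefore
\[
y_m\le C_m\tau^{-3/2}E\sum_{i<L}(C\tau^{-1/2})^i+C_me^{C\tau}(C\tau^{-1/2})^L.
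\]
The last term decays faster than every exponential, so $y_m\le C_m\tau^{-3/2}E$. Inserting this bound for $y_{m+1}$ in \eqref{step} and using \eqref{car} proves \eqref{west}.

If $E=O(e^{-\delta\tau})$, then $f^*$ and all the $w_{j,m}$ vanish on $\{\chi>0,\ \varphi>-\delta\}$. This is a neighborhood of $x_0$, which contradicts $x_0\in K$.
\end{proof}

\subsection{One compartment.}
For $N=1$, comparing two switches gives a transport equation for $f_0$.

\begin{lemma}\label{Lnormal}
Let $N=1$, and let $\nu$ be an exterior normal of $K$ at $x_0\in\Omega\cup\Gamma$. Then $\nu\cdot\nabla\log U_j(x_0)$ does not depend on $j$.
\end{lemma}
\begin{proof}
By \eqref{B12} and \eqref{wB}, the function $f_0=w_{1,1}/U_1$ belongs to $H^2$ near $x_0$, and
\begin{equation}\label{w2}
\frac{w_{j,2}}{U_j}=f_1+\nabla\cdot(\kappa\nabla f_0)+2\kappa\nabla\log U_j\cdot\nabla f_0+c_jf_0
\end{equation}
with $c_j$ smooth. Suppose that $X=2\kappa\nabla\log(U_j/U_i)$ satisfies $X(x_0)\cdot\nu\ne0$ for some $i,j$. Subtracting two of the equations \eqref{w2} gives
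\[
X(\chi f_0)=\chi\Big(\frac{w_{j,2}}{U_j}-\frac{w_{i,2}}{U_i}\Big)+(c_i-c_j)\chi f_0+(X\chi)f_0\in H^2.
\]
Let $D=\sum_{|\alpha|\le2}\|\partial^\alpha(\chi f_0)\|_\tau$. Apply \eqref{car1} to each $\partial^\alpha(\chi f_0)$. The commutators $[X,\partial^\alpha]$ have order at most two, so \eqref{west} yields $\tau D\le C(\tau^{1/2}E+D)$. Thus $D\le C\tau^{-1/2}E$.

Now \eqref{w2} and \eqref{west} give $\|\chi f_1\|_\tau\le C\tau^{-1/2}E+Ce^{-\delta\tau}$. Since $f^*=|f_0|+|f_1|$, we obtain $E\le C\tau^{-1/2}E+Ce^{-\delta\tau}$. This contradicts Lemma \ref{Labs}.
\end{proof}

\begin{theorem}\label{T1}
Let Assumption \ref{ass} hold, together with one of the following conditions.
\begin{itemize}
\item[(i)] $J\ge2d+1$, and $(t_1,\dots,t_J)$ lies outside a null set that depends only on the medium and $g$.
\item[(ii)] $J\ge2$, and $\partial_t\log u_e(\cdot,t_1)>\partial_t\log u_e(\cdot,t_2)$ in $\Omega$. If $g$ is independent of time, this holds whenever $t_1\ge t_*$, where $t_*$ depends only on the medium and $g$.
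\end{itemize}
Let $F=ae^{-kt}$ and $\tilde F=\tilde ae^{-\tilde kt}$, with $a,k,\tilde a,\tilde k\in L^\infty(\Omega)$. Assume either that $g$ vanishes outside $\Gamma$, or that $\partial\Omega$ is connected and $F=\tilde F$ near $\partial\Omega$. If $F$ and $\tilde F$ give the same data \eqref{data}, then
\[
a=\tilde a\ \text{ a.e.\ in }\Omega,\qquad k=\tilde k\ \text{ a.e.\ in }\{a\ne0\}.
\]
\end{theorem}
\begin{proof}
It suffices to show that $K$ has measure zero. Write $u=u_e$. For $s,t\in(0,T)$ define
\[
Y_{s,t}=\kappa\big(u(s)\nabla u(t)-u(t)\nabla u(s)\big).
\]

\emph{Step 1: an integral identity.} Suppose that $Y=Y_{s,t}$ is orthogonal to all exterior normals of $K$ at points of $\Omega\cup\Gamma$. We claim that
\begin{equation}\label{flux}
\int_K\big(u(s)\,\partial_tu(t)-u(t)\,\partial_tu(s)\big)\,dx=\int_K\nabla\cdot Y\,dx=0.
\end{equation}

First we check that $Y\cdot n=0$ on $K\cap\partial\Omega$. On $K\cap\Gamma$ this holds because $n$ is an exterior normal. If $g$ vanishes outside $\Gamma$, then $Y\cdot n=\kappa(u(s)g(t)-u(t)g(s))=0$ there. In the other case, let $O$ be the union of a thin interior collar of $\partial\Omega$ and a small ball centered on $\Gamma$. This set is connected, and $f^*=0$ in it. By Lemma \ref{Labs}, $K$ has no exterior normal in $O$. Then (N1) gives $K\cap O=\emptyset$, and so $K\Subset\Omega$.

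By (N2), the local flow of $Y$ preserves $K\cap\Omega$. Differentiating the change of variables formula along the flow gives $\int_K\nabla\cdot(\zeta Y)\,dx=0$ for all $\zeta\in C_c^\infty(\Omega)$. Put $z=\dist(\cdot,\partial\Omega)$ and $\zeta=\zeta_0(z/\epsilon)$, where $\zeta_0$ vanishes near $0$ and equals one on $[1,\infty)$. Then
\[
\Big|\int_KY\cdot\nabla\zeta\,dx\Big|\le C\sup_{K\cap\{z\le\epsilon\}}|Y\cdot\nabla z|\longrightarrow0\qquad(\epsilon\to0).
\]
This proves \eqref{flux}.

\emph{Step 2: case (ii).} By Lemma \ref{Lnormal}, identity \eqref{flux} holds for $(s,t)=(t_1,t_2)$. Its integrand is negative in $\Omega$, so $|K|=0$.

If $g$ is independent of time, then $u=U-e^{-tA}U$, where $\A U=0$, $\B U=g$ and $U>0$. As $t\to\infty$,
\[
\partial_t^2u=-\lambda_1^2e^{-\lambda_1t}\big(\langle U,e_1\rangle e_1+o(1)\big)\quad\text{uniformly on }\Ob.
\]
So $\log u$ is strictly concave in $t$ for $t\ge t_*$, as asserted.

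\emph{Step 3: case (i).} For $\omega=(x,\nu,c)\in\Ob\times S^{d-1}\times\R$, put $\Phi(\omega,t)=\nu\cdot\nabla\log u(x,t)-c$. Call $(t_1,\dots,t_J)$ exceptional if, for some $\omega$, the function $\Phi(\omega,\cdot)$ vanishes at every $t_j$ but not identically. By analyticity there are then integers $m_j\ge0$ with
\[
\partial_t^{m_j}\Phi(\omega,t_j)=0\ne\partial_t^{m_j+1}\Phi(\omega,t_j),\qquad j=1,\dots,J.
\]
For fixed $(m_j)$, these conditions locally determine the $t_j$ as smooth functions of $\omega$. The parameter $\omega$ has dimension $2d<J$. Hence the exceptional tuples form a null set. (This type of count goes back to Sontag \cite{Sontag}; see also \cite{ASS}.)

For any other tuple, Lemma \ref{Lnormal} shows that $\nu\cdot\nabla\log u(x_0,t)$ is constant in $t$, for each exterior normal at $x_0\in\Omega\cup\Gamma$. So \eqref{flux} holds for all $s,t$. It says that $H(s,t)=\int_Ku(s)u(t)\,dx$ depends only on $s+t$. Since $u(0)=0$,
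\[
\int_Ku(t)^2\,dx=\lim_{s\to0}H(s,2t-s)=0,\qquad 0<t<T/2.
\]
As $u(t)>0$, we conclude that $|K|=0$.
\end{proof}

\subsection{Several compartments.}
Put $P=\binom{4N-2+d}{d}$. At a point $x\in\Ob$, consider the condition
\begin{equation}\label{rank}
\operatorname{rank}\big(\partial^\alpha U_j(x)\big)_{|\alpha|\le4N-2,\ 1\le j\le J}=P.
\end{equation}
It involves only the known excitation field.

\begin{proposition}\label{Prank}
Let Assumption \ref{ass} hold. If \eqref{rank} holds at all points of $\Omega$ and at one point of $\Gamma$, then the data \eqref{data} determine $F\in\mathcal F_N$.
\end{proposition}
\begin{proof}
Let $O$ be the union of $\Omega$ and a small ball about the given point of $\Gamma$, so that \eqref{rank} holds in $O$. If $f^*\ne0$, then by (N1) the set $K$ has an exterior normal at some $x_0\in O$. We work near $x_0$. A \emph{combination} will mean a finite linear combination with smooth coefficients.

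For $m\le4N-1$, the operator $B_m$ has order at most $4N-2$. By \eqref{rank}, its coefficients are combinations of $B_mU_1,\dots,B_mU_J$. By \eqref{wB} and induction on $m$, they are therefore combinations of the functions $w_{j,i}$.

Next we compute these coefficients. Put $\mathcal CB=-[\A,B]$, so that $B_m=\sum_{l<m}\mathcal C^{m-1-l}f_l$. For a distribution $h$,
\[
\mathcal C(h\partial^\alpha)=2\kappa\nabla h\cdot\nabla\partial^\alpha+\big(\nabla\cdot(\kappa\nabla h)\big)\partial^\alpha-h[\A,\partial^\alpha].
\]
Induction on $p$ gives $\mathcal C^ph=\sum_{|\alpha|\le p}(Q_{p,\alpha}h)\partial^\alpha$, where $Q_{p,\alpha}$ is a smooth differential operator of order at most $2p-|\alpha|$. When $|\alpha|=p$, its principal part is $(2\kappa)^p\frac{p!}{\alpha!}\partial^\alpha$.

For $0\le l<2N$, set $p_l=2(2N-1-l)$. Consider the coefficient of $\partial^\alpha$ in $B_m$, where $|\alpha|=p_l$ and $m=p_l+l+1\le4N-1$. Only the $f_i$ with $i\le l$ contribute, and $f_i$ is differentiated at most $2(m-1-i)-p_l=p_i$ times. It follows that each $\partial^\alpha f_l$ with $|\alpha|=p_l$ is a combination of
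\begin{equation}\label{comb}
w_{j,i},\qquad \partial^{\alpha'}f_l\ \ (|\alpha'|<p_l),\qquad \partial^{\alpha'}f_i\ \ (i<l,\ |\alpha'|\le p_i).
\end{equation}

This gives $f_l\in H^{p_l}$ near $x_0$, by induction on $l$. Indeed, suppose that $f_l\in H^s$ with an integer $0\le s<p_l$. Then its derivatives of order $p_l$ lie in $H^{s+1-p_l}$, so $f_l\in H^{s+1}$.

Let $D_l=\sum_{|\alpha|\le p_l}\|\chi\partial^\alpha f_l\|_\tau$. By \eqref{car1} with $X=\nu\cdot\nabla$, the terms with $|\alpha|<p_l$ are at most $C\tau^{-1}(D_l+e^{-\delta\tau})$. For the remaining terms we use \eqref{comb} and \eqref{west}. The result is
\[
D_l\le C\tau^{-1}(D_l+E)+C\sum_{i<l}D_i .
\]
By induction, $D_l\le C\tau^{-1}E$ for all $l<2N$. Hence $E\le C\tau^{-1}E+e^{-\delta\tau}$, which contradicts Lemma \ref{Labs}.
\end{proof}

It remains to show that \eqref{rank} is generic. We combine Runge approximation with a dimension count, an idea used for elliptic equations by Alberti and Capdeboscq \cite{AC}.

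Fix an open set $\Gamma_e\subset\partial\Omega$ that meets $\Gamma$. Let $\mathcal G$ be the set of entire functions $t\mapsto g(\cdot,t)\in C^\infty(\partial\Omega)$ that vanish outside $\Gamma_e$ and are nonnegative for $t\in[0,T]$. It is a closed cone in a Fr\'echet space, and hence a Baire space.

\begin{theorem}\label{T2}
Let $N\ge1$ and $J\ge\binom{4N-2+d}{d}+d$, and fix any times $0<t_1<\dots<t_J<T$. There is a dense $G_\delta$ set of excitations $g\in\mathcal G$ with the following property. For every input satisfying Assumption \ref{ass}(b) with these times, any two responses $F,\tilde F\in\mathcal F_N$ that give the same data \eqref{data} are equal.
\end{theorem}

In particular, if $F=\sum_{i=1}^Na_i(x)e^{-k_i(x)t}$, then the pairs $(a_i,k_i)$ are determined up to order wherever the amplitudes are nonzero and the rates are distinct.

\begin{proof}
Fix $x_\Gamma\in\Gamma\cap\Gamma_e$. Denote the matrix in \eqref{rank} by $M_xg$. By parabolic regularity at positive times, it depends continuously on $x$ and on $g\in C^\infty(\partial\Omega\times[0,T])$.

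We first show that $M_x$ maps the linear span of $\mathcal G$ onto $\R^{P\times J}$, for each $x\in\Omega\cup\{x_\Gamma\}$. Push $\partial\Omega$ outward in a small neighborhood of $x_\Gamma$, to obtain a smooth domain $\tilde\Omega\supset\Omega\cup\{x_\Gamma\}$. Let $\tilde A$ be its Robin operator, and choose a ball $B'\Subset\tilde\Omega\setminus\Ob$. For $q\in C_c^\infty(B'\times(0,T))$, solve $v'+\tilde Av=q$ with $v(0)=0$. Then $v|_\Omega$ solves \eqref{ue} with a smooth $g=\B v$ whose spatial support is compact in $\Gamma_e$.

Suppose that the resulting matrices do not fill $\R^{P\times J}$. Then there are distributions $\Lambda_j$ supported at $x$, not all zero, with $\sum_j\langle\Lambda_j,v(t_j)\rangle=0$ for all $q$. Take the last $j$ with $\Lambda_j\ne0$, and take $q$ supported between the times $t_{j-1}$ and $t_j$, where $t_0=0$. We find that $e^{-s\tilde A}\Lambda_j=0$ in $B'$ for small $s>0$, and then for all $s>0$ by analyticity. So every spectral projection of $\Lambda_j$ vanishes in $B'$. By elliptic unique continuation they all vanish in $\tilde\Omega$, and $\Lambda_j=0$. This is a contradiction.

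Each $g$ obtained in this way is a $C^\infty$ limit of polynomials in $t$ whose coefficients lie in $C_c^\infty(\Gamma_e)$. Each such polynomial is a difference of two elements of $\mathcal G$. Since the target is finite-dimensional, surjectivity follows.

Now let $Q\subset\Omega$ be compact. The set of $g\in\mathcal G$ satisfying \eqref{rank} on $Q$ is open. To prove that it is dense, choose $g_1,\dots,g_L\in\mathcal G$ such that the $M_xg_i$ span $\R^{P\times J}$ for all $x$ near $Q$. For any $g\in\mathcal G$, the map
\[
(x,\xi)\longmapsto M_x\Big(g+\sum_i\xi_ig_i\Big)
\]
is a submersion. The matrices of rank less than $P$ form a finite union of manifolds of codimension at least $J-P+1>d$. Their preimage has dimension less than $L$, so it projects to a null set of parameters $\xi\in\R^L$. Choosing small positive $\xi_i$ outside this set proves density.

The same argument applies at the single point $x_\Gamma$. Exhaust $\Omega$ by compact sets, and apply Baire's theorem and Proposition \ref{Prank}.
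\end{proof}

\section{The uniqueness under steady illumination.}\label{S4}
\subsection{Decomposition by decay rate.}
We now replace \eqref{ue} by a steady field $u_e=U(x)$, smooth and positive on $\Ob$. All switches then see the same light, so the method of Section \ref{S3} does not apply. For $F=ae^{-kt}$ and $p=aU$, the emission field is $u_m=I*u$, where
\begin{equation}\label{src}
(\partial_t+\A)u=p(x)e^{-k(x)t},\qquad \B u=0,\qquad u(\cdot,0)=0.
\end{equation}

Call $k\in C^\infty(\Ob)$ a \emph{Morse function} if $\nabla k\ne0$ on $\partial\Omega$ and all critical points of $k|_\Omega$ and of $k|_{\partial\Omega}$ are nondegenerate. For $\vs=\pm1$, let $\mathcal R_\vs$ be the set of Morse functions $k<\lambda_1$ such that every local maximum point of $\vs k$ on $\Ob$ lies in $\Gamma$.

The bound $k<\lambda_1$ means that the tracer decays more slowly than the light does. If $\Gamma=\partial\Omega$, the condition on extrema in $\mathcal R_{-1}$ excludes only interior local minima. Any number of interior maxima and saddles is allowed.

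Fix $\vs$. Let $k_1,k_2\in\mathcal R_\vs$, and let $p_1,p_2\in L^\infty(\Omega)$ be bounded below by a positive constant. Suppose that the corresponding solutions $u_1,u_2$ of \eqref{src} agree on $\Gamma$ for small times. By analyticity they agree there for all $t>0$.

Put $\ell_i=\vs k_i$. Choose $r_-<r_+$ such that $r_-<\ell_i<r_+$ on $\Ob$ and $\vs r<\lambda_1$ for all $r\in[r_-,r_+]$. Define
\[
\sigma(r)=p_1\mathbf 1_{\{\ell_1>r\}}-p_2\mathbf 1_{\{\ell_2>r\}},
\]
and let $Z(r)\in D(A)$ solve the Volterra equation
\begin{equation}\label{Z}
(A-\vs r)Z(r)=\sigma(r)+Y(r),\qquad Y(r)=\vs\int_r^{r_+}Z(r')\,dr'.
\end{equation}
The level sets of $\ell_i$ have measure zero, so $\sigma$ is continuous with values in $L^q(\Omega)$ for all $2\le q<\infty$. Picard iteration gives a unique solution $Z\in C([r_-,r_+];W^{2,q}(\Omega))$. In particular, $Z$ is continuous with values in $C^1(\Ob)$, and $Z(r_+)=0$.

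\begin{lemma}\label{LZ}
Each $Z(r)$ has zero Cauchy data on $\Gamma$. It vanishes on every connected component of
\[
E_r=\{x\in\Ob:\min(\ell_1,\ell_2)>r\}\qquad\text{or of}\qquad\{x\in\Ob:\max(\ell_1,\ell_2)<r\}
\]
that meets $\Gamma$.
\end{lemma}
\begin{proof}
The difference of the two sources is
\[
S(t)=e^{-\vs r_-t}\sigma(r_-)-\vs t\int_{r_-}^{r_+}e^{-\vs rt}\sigma(r)\,dr .
\]
Define $v(t)$ by the same formula, with $Z$ in place of $\sigma$. By \eqref{Z} and $Y'=-\vs Z$,
\[
v'+Av=S+e^{-\vs r_-t}Y(r_-)+\int_{r_-}^{r_+}\partial_r\big(e^{-\vs rt}Y\big)\,dr=S.
\]
Thus $u_1-u_2=v-e^{-tA}Z(r_-)$. Taking Laplace transforms on $\Gamma$ gives
\[
(A+s)^{-1}Z(r_-)=\frac{Z(r_-)}{s+\vs r_-}-\vs\int_{r_-}^{r_+}\frac{Z(r)}{(s+\vs r)^2}\,dr\qquad\text{on }\Gamma .
\]
The right side is holomorphic outside a segment that contains no point $-\lambda_m$. So every spectral projection of $Z(r_-)$ vanishes on $\Gamma$, and (UC) gives $Z(r_-)=0$. It follows that $\int e^{-\vs rt}Z(r)\,dr=0$ on $\Gamma$ for all $t>0$. Hence $Z(r)=0$ on $\Gamma$ for every $r$.

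Fix $r_0\in(r_-,r_+)$. Equation \eqref{Z} at $r_-$ gives $\sigma(r_-)=-Y(r_-)$. On $E_{r_0}$ we have $\sigma(r)=\sigma(r_-)$ for $r\le r_0$. Therefore
\[
(\A-\vs r)Z(r)=-\vs\int_{r_-}^rZ(r')\,dr'\qquad\text{on }E_{r_0},\quad r\le r_0 .
\]
Now apply (UC) with $\mathcal H=L^2(r_-,r_0)$, and use continuity in $r$. On $\{\max(\ell_1,\ell_2)<r_0\}$ we have $\sigma(r)=0$ for $r\ge r_0$. There we apply (UC) to \eqref{Z} with $\mathcal H=L^2(r_0,r_+)$.
\end{proof}

\subsection{Continuation from level to level.}
In the next two lemmas we assume that
\begin{equation}\label{rstar}
Z=0\ \text{ on }[r_*,r_+],\qquad\text{where } r_-<r_*\le r_+ .
\end{equation}
Then $\sigma(r)=0$ for $r\ge r_*$. Since $p_i>0$ and the $\ell_i$ are continuous, this gives
\begin{equation}\label{top}
\max(\ell_1,r_*)=\max(\ell_2,r_*).
\end{equation}

\begin{lemma}\label{Lflat}
The sets $\{\ell_1=r_*\}$ and $\{\ell_2=r_*\}$ coincide, and $\ell_1-\ell_2$ vanishes to infinite order on them.
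\end{lemma}
\begin{proof}
By symmetry, it suffices to consider a point $x_0$ with $\ell_1(x_0)=r_*$. If it lies in the closure of $\{\ell_1>r_*\}$, the claim follows from \eqref{top}.

Otherwise $\ell_1,\ell_2\le r_*$ near $x_0$. Then $x_0$ is a local maximum point of $\ell_1$, so $x_0\in\Gamma$. By the Morse condition, the maximum is strict and $\partial_n\ell_1(x_0)>0$. Either the same holds for $\ell_2$, or $\ell_2(x_0)<r_*$.

Take a small box $\{|y|<\rho,\ 0\le z<\rho\}$ in boundary normal coordinates at $x_0$, with its base in $\Gamma$. For $r<r_*$ close to $r_*$, the sets $\{\ell_i\ge r\}$ meet this box only within the box of half the size. In the box,
\[
\{\ell_i>r\}=\{0\le z<h_i(y)\},
\]
with $h_i\ge0$ continuous. If $\ell_2(x_0)<r_*$, then $h_2=0$.

By Lemma \ref{LZ}, $Z(r)$ vanishes where $z<\min(h_1,h_2)$, because a normal segment joins such a point to $\Gamma$. It also vanishes where $z>\max(h_1,h_2)$, because this region is connected and reaches $\Gamma$ at $|y|>\rho/2$. Together with the Cauchy data, this shows that $\nabla Z(r)=0$ on the boundary of the open set $G=\{h_2<z<h_1\}$. Hence $\int_G\nabla\cdot(\kappa\nabla Z)\,dx=0$, and \eqref{Z} gives
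\[
\int_Gp_1\,dx=\int_G\big((\mu_a-\vs r)Z(r)-Y(r)\big)\,dx .
\]
The integrand on the right tends uniformly to zero as $r\to r_*$. So $G$ is empty for $r$ near $r_*$. The same argument applies to $\{h_1<z<h_2\}$. Thus $h_1=h_2$ for all such $r$, and $\ell_1=\ell_2$ near $x_0$.
\end{proof}

\begin{lemma}\label{Lcont}
We have $Z(r)=0$ for all $r<r_*$ sufficiently close to $r_*$.
\end{lemma}
\begin{proof}
Let $\Sigma=\{\ell_1=r_*\}=\{\ell_2=r_*\}$. If $\Sigma$ is empty, then both $\ell_i$ lie on the same side of $r_*$, and Lemma \ref{LZ} gives the result. Assume that $\Sigma\ne\emptyset$, and write $r=r_*-\epsilon$. We use $O(\epsilon^\infty)$ for a quantity that is $O(\epsilon^m)$ for every $m$.

\emph{Step 1: geometry near $\Sigma$.} Near a point of $\Sigma$, the function $\ell_i-r_*$ has one of three normal forms. It is a coordinate (a tangential one at a boundary point), a nondegenerate quadratic form, or $\pm z+Q(y)$ on $z\ge0$ with $Q$ nondegenerate. In each case $\dist(x,\Sigma)\le C|\ell_i(x)-r_*|^{1/2}$. Lemma \ref{Lflat} therefore gives
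\begin{equation}\label{flat}
|\ell_1-\ell_2|+|\nabla(\ell_1-\ell_2)|\le C_m|\ell_i-r_*|^m\qquad(i=1,2,\ m\ge1).
\end{equation}

Let $z=\dist(\cdot,\partial\Omega)$. Take a smooth $\zeta$ supported near zero, with $\zeta(0)=1$, $\zeta'(0)<0$, and $0\le\zeta<1$ on $(0,\infty)$. The field
\[
V=\nabla\ell_1-\zeta(z)(\nabla\ell_1\cdot\nabla z)\nabla z
\]
is tangent to $\partial\Omega$. By the Morse condition, $V\ell_1\ge c\dist(\cdot,\mathcal K)^2$, where $\mathcal K$ is the finite set of critical points of $\ell_1$ and of $\ell_1|_{\partial\Omega}$. Using \eqref{flat}, we obtain
\begin{equation}\label{V}
V\ell_1,\ V\ell_2\ \ge\ c\,|\ell_1-r_*|^2\qquad\text{wherever $|\ell_1-r_*|$ is small.}
\end{equation}

\emph{Step 2: $Z(r)$ vanishes on $E_r$.} Each component of $E_r$ contains a local maximum point $x$ of $\min(\ell_1,\ell_2)$. If the value at $x$ were less than $r_*$, then both $\ell_i(x)$ would lie in $(r,r_*)$. By \eqref{V}, the flow of $V$ would increase both, which is impossible. So the value is at least $r_*$. By \eqref{top} and Lemma \ref{Lflat}, $x$ is then a local maximum point of $\ell_1$, and hence lies in $\Gamma$.

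Lemma \ref{LZ} now gives $Z(r)=0$ on all of $E_r$. Put $G_+=\{\ell_1>r\ge\ell_2\}$, $G_-=\{\ell_2>r\ge\ell_1\}$ and $G=G_+\cup G_-$. Writing $Z=Z(r)$ and $Y=Y(r)$, we can restate \eqref{Z} as
\begin{equation}\label{gap}
(A-\vs r)Z=p_1\mathbf 1_{G_+}-p_2\mathbf 1_{G_-}+Y\mathbf 1_{\Omega\setminus E_r}.
\end{equation}
Since $\vs r<\lambda_1$, testing with $Z$ gives
\begin{equation}\label{energy}
\|Z\|_{H^1}^2\le C\int_G|Z|\,dx+C\|Y\|\,\|Z\| .
\end{equation}

\emph{Step 3: coordinates near the gap $G$.} On $G$, the larger of $\ell_1,\ell_2$ lies in $(r,r_*]$, by \eqref{top}. Hence $|\ell_1-r|=O(\epsilon^\infty)$ on $G$, by \eqref{flat}.

On $\{|\ell_1-r|<\epsilon/2\}$, the field $V/(V\ell_1)$ has size $O(\epsilon^{-2})$ and first derivatives $O(\epsilon^{-4})$. Its flow identifies $\{|\ell_1-r|<\epsilon^4\}$ with the product $\{\ell_1=r\}\times(-\epsilon^4,\epsilon^4)$. Call the product coordinates $(y,s)$, so that $\ell_1=r+s$. The differentials of this identification and of its inverse are $O(\epsilon^{-2})$. Passing to these coordinates thus changes integrals and $H^1$ norms by at most a factor $\epsilon^{-C}$.

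By \eqref{flat} and the implicit function theorem, in these coordinates
\[
\{\ell_2>r\}=\{s>h(y)\},\qquad \eta:=\|h\|_{C^1}=O(\epsilon^\infty).
\]
So $G_+=\{0<s\le h\}$ and $G_-=\{h<s\le0\}$. Put $H=\int|h|^3\,dy$. By Step 2, $Z$ vanishes at $s=\max(0,h)$. Integrating in $s$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{poin}
\int_G|Z|\,dx\le\epsilon^{-C}H^{1/2}\|Z\|_{H^1}.
\end{equation}

\emph{Step 4: the size of the gap.} If $H>0$, test \eqref{gap} with the Lipschitz function
\[
\phi(y,s)=h(y)\big(|h(y)|-\eta^{1/2}|s|\big)_+ .
\]
It is supported where $|s|\le\eta^{-1/2}|h(y)|\le\eta^{1/2}<\epsilon^4$. It satisfies $|\phi|+|\nabla_{y,s}\phi|\le C\eta^{1/2}|h|$. Hence
\[
\|\phi\|_{H^1}\le\epsilon^{-C}\eta^{1/4}H^{1/2}.
\]
On $G_\pm$ we have $\pm\phi\ge h^2/2$. The positive lower bound on $p_1$ and $p_2$ therefore gives
\[
\epsilon^CH\le\int_\Omega(p_1\mathbf 1_{G_+}-p_2\mathbf 1_{G_-})\phi\,dx\le C\big(\|Z\|_{H^1}+\|Y\|\big)\|\phi\|_{H^1}.
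\]
It follows that $H^{1/2}\le O(\epsilon^\infty)(\|Z\|_{H^1}+\|Y\|)$, which also holds when $H=0$.

Insert this bound in \eqref{poin} and \eqref{energy}. For small $\epsilon$ we obtain
\[
\|Z(r)\|\le C\|Y(r)\|\le C\int_r^{r_*}\|Z(r')\|\,dr',
\]
with $C$ independent of $r$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{T3}
Let $k_1,k_2$ belong to the same class $\mathcal R_\vs$, and let $p_1,p_2\in L^\infty(\Omega)$ be bounded below by a positive constant. If the solutions of \eqref{src} have the same flux on $\Gamma\times(0,T)$ for some $T>0$, then $p_1=p_2$ and $k_1=k_2$.

Consequently, under steady illumination and for every nonzero input $I\in L^1(0,T)$, the data \eqref{data} determine $(a,k)$ among bounded, uniformly positive $a$ and $k\in\mathcal R_\vs$.
\end{theorem}
\begin{proof}
The function $Z$ is continuous and $Z(r_+)=0$. By Lemma \ref{Lcont}, the largest interval $[r_*,r_+]$ on which $Z$ vanishes is $[r_-,r_+]$. So $\sigma(r)=0$ for all $r$. Taking $r=r_-$ gives $p_1=p_2$, and the other levels give $\ell_1=\ell_2$.

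For the second assertion, suppose that $I*(u_1-u_2)=0$ on $\Gamma\times(0,T)$. Titchmarsh's convolution theorem shows that $u_1=u_2$ on $\Gamma$ for $0<t<T-\inf\supp I$. The first assertion then applies with $p_i=a_iU$.
\end{proof}

\subsection{A counterexample for bounded rates.}
The next example shows that Theorem \ref{T3} needs some hypothesis on the shape of $k$. It also shows that Theorem \ref{T1} depends on the light field changing between switches.

\begin{proposition}
Let $0<r_0<r_1<\lambda_1$. There are bounded, uniformly positive $p_1,p_2$ and distinct maps $k_1,k_2:\Omega\to\{r_0,r_1\}$ whose solutions of \eqref{src} agree near $\partial\Omega$ for all $t>0$.
\end{proposition}
\begin{proof}
We adapt the classical ball and shell example of potential theory. Split a ball of small radius $\rho$, compactly contained in $\Omega$, into a concentric ball $D_+$ and a shell $D_-$ of equal volume. Let $\phi$ be the Newtonian potential with $-\Delta\phi=\mathbf 1_{D_+}-\mathbf 1_{D_-}$. It vanishes outside the ball, and $|\phi|+|\nabla\phi|=O(\rho)$. Hence $q_i=(\A-r_i)\phi$ equals $\pm\kappa+O(\rho)$ on $D_\pm$. Define
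\[
(p_1,k_1,p_2,k_2)=\begin{cases}(q_1,r_1,q_0,r_0)&\text{on }D_+,\\ (-q_0,r_0,-q_1,r_1)&\text{on }D_-,\\ (1,r_0,1,r_0)&\text{elsewhere.}\end{cases}
\]
For small $\rho$ the amplitudes are uniformly positive. The two sources differ by $q_1e^{-r_1t}-q_0e^{-r_0t}$. Therefore $u_1-u_2=\phi\,(e^{-r_1t}-e^{-r_0t})$, which vanishes near $\partial\Omega$.
\end{proof}

\section{Conclusion and remark}
Under the hypotheses of Theorems \ref{T1}--\ref{T3}, one boundary recording determines spatially varying tracer kinetics, and with them the whole dynamic fluorophore $\mu_f(x,t)$. For switched inputs and changing light, the kinetic coefficients need only be bounded and measurable. Under steady light this fails, but uniqueness holds for positive amplitudes and rates in either class $\mathcal R_\vs$.

These results concern exact data, and we have proved no stability estimate. We do not claim that the numbers of switches are optimal. We also do not know whether Theorem \ref{T2} has a version for every excitation, or whether the condition on extrema in Theorem \ref{T3} can be weakened for smooth rates.

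\end{document}
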